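\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eb}{\mathsf{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{On the incremental-stability gap between control barrier functions and projected dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system controlled via a Control Barrier Function (CBF) with gain $a$ approximates a Projected Dynamical System (PDS) as $a\to\infty$. For contracting nominal dynamics, a convex safe set and a matching cost matrix, the PDS contracts under every additive input. We ask whether some finite gain gives the CBF-controlled system the same property. For smooth, fully actuated systems of dimension at least two, with a compact safe set and a strongly concave barrier function, the answer is no: at every gain, some periodic input creates a topological horseshoe. Moreover, unless the barrier function is spherical in the cost metric, open-loop inputs make the transition map approximate any orientation-preserving embedding of the safe set into a small enough interior ball. We then locate the loss of stability. As $a\to\infty$, inputs of amplitude at most $(\beta_--o(1))\sqrt a$ preserve incremental exponential stability, whereas amplitude $(\beta_++o(1))\sqrt a$ suffices for a horseshoe. The constants $\beta_\pm$ are explicit, and they coincide when the barrier's gradient has constant norm on the boundary. If, in addition, the nominal contraction rate equals $\alpha$ everywhere and in all directions, the critical amplitude is asymptotically $(1+\sqrt2)\sqrt{\alpha a}/\kappa_{\max}$, where $\kappa_{\max}$ is the largest principal curvature of the boundary.
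\end{abstract}

\section{Introduction}
Control Barrier Functions (CBFs) keep a control system in a safe set by passing a nominal controller through a Quadratic Program (QP) \cite{ames}. The designer chooses the barrier function $h$, the cost matrix $P$ of the QP, and a gain $a$, which limits how fast the boundary may be approached. Projected Dynamical Systems (PDSs) \cite{nagurney} achieve the same goal discontinuously, by acting on the boundary only.

Delimpaltadakis and Heemels \cite{source} showed that the CBF-controlled system is a perturbation of a PDS, and that the perturbation vanishes as $a\to\infty$. From this they drew a design rule. If the safe set is convex and the nominal dynamics contract in a quadratic norm, one should use that norm in the QP and take $a$ large. The reason is that the associated PDS is then \emph{incrementally} stable \cite{oblique}.

In \cite{source}, this property is used to stabilize an equilibrium, but it says much more. Whatever reference or feedforward signal is added to the nominal controller, the PDS forgets its initial condition, and a periodic signal produces a unique periodic response. It is thus natural to ask what such signals can do to the CBF-controlled system that is designed by the same rule.

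\subsection*{Contributions}
We work with complete control over the dynamics, as in \cite{source}, in dimension $n\geq2$. The data are smooth, the safe set is compact, $h$ is strongly concave, and $P$ is chosen by the above rule.

Theorem \ref{thm:every} shows that \emph{no} finite gain recovers the behavior of the PDS when the input amplitude is unrestricted. For every $a$, some periodic input produces a horseshoe. If $h$ is not spherical in the norm $\|\cdot\|_P$, the system is even locally universal: its transition maps approximate every orientation-preserving embedding of the safe set into a small interior ball. For spherical $h$, this last property fails.

Theorem \ref{thm:sharp} determines how large the input must be, for large $a$. Incremental stability survives up to an amplitude of order $\sqrt a$, and a horseshoe appears at the same order. We give both constants explicitly. They agree when $\|\nabla h\|_{P^{-1}}$ is constant on the boundary. In that case, to leading order, the worst-case behavior passes directly from exponential convergence to chaos.

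\subsection*{Related work}
Convergence of CBF trajectories to PDS trajectories on bounded time intervals is proven in \cite{dch}. The closest stability results known to us are those of Allibhoy and Cort\'es \cite{allibhoy}. They establish global stability of equilibria for monotone dynamics with convex constraints and, for large enough gain, contraction for \emph{polyhedral} constraints. Exponential stability of the origin under projection-based controllers is studied in \cite{davydov}. The effect found here is caused by the curvature of the level sets of $h$, which is absent in the polyhedral case.

Undesired equilibria, limit cycles and unbounded trajectories of autonomous safety filters are analyzed in \cite{mestres,kiss}. Our setting differs in that the limiting PDS contracts, and the instability comes entirely from the finite gain and the input. That global exponential stability does not imply entrainment for general nonlinear systems is shown in \cite{duvall}.

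Our proofs borrow several ideas. Approximating diffeomorphisms by flows of affine and ReLU vector fields is known from the theory of neural ODEs \cite{li,duan}, and the last step of Lemma \ref{lem:relu} is that argument. The difficulty here is that the input cannot change any weights, and can only move the state relative to one fixed $h$. Universality through rescaled compositions is familiar from smooth dynamics \cite{turaev}. We also use a Finsler--Lyapunov function \cite{forni} and a simple covering relation \cite{zg}.

\section{Notation and Preliminaries}
For a symmetric positive-definite $P$, write $\langle x\mid y\rangle_P=x^\top Py$ and $\|x\|_P^2=x^\top Px$. The Euclidean norm is $\|\cdot\|$, the standard basis is $\eb_1,\dots,\eb_n$, and $s_+=\max(s,0)$. The interior, boundary and normal cone of a convex set $\Sset$ are $\Int(\Sset)$, $\partial\Sset$ and $N_\Sset$. Smooth means $C^\infty$. An \emph{embedding} of a compact set is the restriction of a smooth diffeomorphism between open subsets of $\real^n$.

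Let $\mathcal F$ be the group of transition maps of equations $\dot y=X(t,y)$ on $\real^n$, where $X$ is compactly supported, piecewise continuous in $t$ and uniformly Lipschitz in $y$. We use the following classical facts.
\begin{itemize}
\item[(F1)] The flow of a sum of two Lipschitz vector fields is a locally uniform limit of compositions of their forward flows (the product formula).
\item[(F2)] The span of the functions $(\ell^\top y-c)_+$, $\ell\in\real^n$, $c\in\real$, is dense in $C(\real^n)$ for locally uniform convergence \cite{leshno}.
\item[(F3)] A smooth local map that fixes $0$ with derivative $I/2$ is conjugate near $0$ to $y\mapsto y/2$, by a smooth local diffeomorphism tangent to the identity \cite{sternberg}.
\item[(F4)] An orientation-preserving embedding of a compact convex body is isotopic to the inclusion. Hence, by isotopy extension, it is the restriction of an element of $\mathcal F$ \cite[Chapter 8]{hirsch}.
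\end{itemize}

\section{Control Barrier Functions and Projected Dynamical Systems with Inputs}
Let $n\geq2$, let $h:\real^n\to\real$ and $f:\real^n\to\real^n$ be smooth, and let $\Sset=\{x\mid h(x)\geq0\}$.

\begin{assumption}\label{as:h}
$\Sset$ is compact and convex, $\max h>0$, and $\nabla^2h$ is negative definite on $\Sset$.
\end{assumption}
\begin{assumption}\label{as:f}
There is $\alpha>0$ with $\langle e\mid Df(x)e\rangle_P\leq-\alpha\|e\|_P^2$ for all $x\in\Sset$ and $e\in\real^n$.
\end{assumption}

Assumption \ref{as:f} says that $-f$ is strongly $P$-monotone on $\Sset$, so $P$ is the cost matrix recommended in \cite{source}. Denote the unique maximizer of $h$ by $x_c$. We call $h$ \emph{spherical} if, on $\Sset$, it is a function of $\|x-x_c\|_P$.

An \emph{input} is a piecewise continuous signal $w(t)\in\real^n$, and its \emph{amplitude} is $\sup_t\|w(t)\|_P$. It is added to the nominal dynamics before the QP:
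\begin{equation}\label{eq:cbf}
\dot x=\left\{\begin{aligned}\argmin_\mu\quad&\|\mu-f(x)-w(t)\|_P^2\\ \mathrm{s.t.:}\quad&\nabla h(x)^\top\mu+ah(x)\geq0.\end{aligned}\right.
\end{equation}
The right-hand side is Lipschitz on $\Sset$ for bounded $w$, and $\Sset$ is forward invariant. The associated PDS is
\begin{equation}\label{eq:pds}
\dot x\in f(x)+w(t)-P^{-1}N_\Sset(x).
\end{equation}
By monotonicity of $N_\Sset$, any two solutions of \eqref{eq:pds} with the same input satisfy
\begin{equation}\label{eq:pdscontr}
\|x(t)-\tilde x(t)\|_P\leq e^{-\alpha t}\|x(0)-\tilde x(0)\|_P.
\end{equation}

A \emph{transition map} of \eqref{eq:cbf} is the map $x(0)\mapsto x(T)$ on $\Sset$, for some $T>0$ and some input. The input is the same for all initial conditions. We call a $T$-periodic input \emph{chaotic} if it produces a topological horseshoe, in the following sense. There are disjoint compact sets $N_{+1},N_{-1}\subset\Int(\Sset)$ such that, for every $m\geq1$ and every $m$-periodic sequence of signs $(s_j)$, some $mT$-periodic solution satisfies $x(jT)\in N_{s_j}$ for all $j$. In particular, there are infinitely many periodic solutions, and the period map has topological entropy at least $\log2$.

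\subsection{Main results}
By \eqref{eq:pdscontr}, all transition maps of the PDS are contractions. Those of \eqref{eq:cbf} are very different.

\begin{theorem}\label{thm:every}
Let Assumptions \ref{as:h} and \ref{as:f} hold, and let $a>0$ be arbitrary.
\begin{enumerate}
\item System \eqref{eq:cbf} has a chaotic input.
\item If $h$ is not spherical, every point of $\Int(\Sset)$ has a neighborhood $B$ such that every orientation-preserving embedding $\theta:\Sset\to B$ is a uniform limit of transition maps of \eqref{eq:cbf}.
\item If $h$ is spherical, every embedding $\theta$ that is a uniform limit of transition maps has $|\det D\theta|\leq1$. Hence, no point has such a neighborhood.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The neighborhood $B$ may depend on $a$, but not on $\theta$ or on the accuracy. The theorem places no bound on the amplitude. To quantify the amplitude needed for chaos, consider the set of unit tangent vectors
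\[
Z=\{(x,e)\mid x\in\partial\Sset,\ \|e\|_P=1,\ \nabla h(x)^\top e=0\}.
\]
Let $\mathcal W_x$ be the shape operator of $\partial\Sset$ in the metric $P$, and define on $Z$
\[
\alpha_f(x,e)=-\langle e\mid Df(x)e\rangle_P,\qquad
\kappa(x,e)=\|\mathcal W_xe\|_P,\qquad
\kappa_h(x,e)=\frac{\|\nabla^2h(x)e\|_{P^{-1}}}{\|\nabla h(x)\|_{P^{-1}}}.
\]
Splitting $\nabla^2h\,e$ into its tangential and normal parts gives
\begin{equation}\label{eq:kappas}
\kappa_h^2=\kappa^2+\big(\partial_e\log\|\nabla h\|_{P^{-1}}\big)^2.
\end{equation}
Thus, the following constants satisfy $0<\beta_-\leq\beta_+<\infty$:
\[
\beta_-=(1+\sqrt2)\min_Z\frac{\sqrt{\alpha_f}}{\kappa_h},\qquad
\beta_+=(1+\sqrt2)\min_Z\frac{\sqrt{\alpha_f}}{\kappa}.
\]

\begin{theorem}\label{thm:sharp}
Let Assumptions \ref{as:h} and \ref{as:f} hold.
\begin{enumerate}
\item Let $0<\beta<\beta_-$ and $0<c<\alpha(1-\beta^2/\beta_-^2)$. For all sufficiently large $a$, and every input of amplitude at most $\beta\sqrt a$, any two solutions of \eqref{eq:cbf} in $\Sset$ satisfy
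\[
\|x(t)-\tilde x(t)\|_P\leq2e^{-ct}\|x(0)-\tilde x(0)\|_P,\qquad t\geq0.
\]
\item Let $\beta>\beta_+$. For all sufficiently large $a$, system \eqref{eq:cbf} has a chaotic input of amplitude at most $\beta\sqrt a$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{corollary}\label{cor:equal}
Under the same assumptions, $\beta_-=\beta_+$ in each of the following cases:
\begin{enumerate}
\item $\|\nabla h\|_{P^{-1}}$ is constant on $\partial\Sset$;
\item $h$ is quadratic and $\alpha_f\equiv\alpha$.
\end{enumerate}
Whenever $\alpha_f\equiv\alpha$, we have $\beta_+=(1+\sqrt2)\sqrt\alpha/\kappa_{\max}$, where $\kappa_{\max}$ is the largest principal curvature of $\partial\Sset$ in the metric $P$.
\end{corollary}
\begin{proof}
Case 1 follows from \eqref{eq:kappas}. In case 2, normalize to $P=I$ and $h=1-x^\top Qx$. Then $\kappa_h=\|Qe\|/\|Qx\|$ is largest when $x$ and $e$ are orthogonal eigenvectors for the smallest and largest eigenvalues of $Q$, respectively. There, $\kappa_h=\kappa$. The last claim holds because $\max_Z\kappa=\kappa_{\max}$.
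\end{proof}

\section{Preserving Incremental Stability in CBF-based Control}
\subsection{Consequences for the design}
Suppose that the controller must handle all inputs of amplitude $W$. In the regime of Theorem \ref{thm:sharp}, item 1, each periodic input has a unique periodic response, which attracts all solutions, because an iterate of the period map is a contraction. For $W\to\infty$, it suffices to take
\begin{equation}\label{eq:rule}
a\geq\big(3-2\sqrt2+o(1)\big)\,W^2\max_Z\frac{\kappa_h^2}{\alpha_f}.
\end{equation}
The quadratic growth in $W$ cannot be avoided. In the cases of Corollary \ref{cor:equal}, the constant cannot be lowered either.

The mechanism is as follows. Consider two nearby states that slide along the boundary. While the constraint is inactive, the normal turns and their difference acquires a small normal component. If the input now reverses and activates the constraint, the QP corrects the two states by different amounts, and this can push them apart. Repeating the two steps on the time scale $1/a$ gives a growth rate of order $\kappa^2W^2/a$, which competes with $\alpha$.

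\begin{remark}
The constant $\beta_+$ depends on $\Sset$ but not on the choice of $h$. Hence, barrier functions whose gradient has constant norm on $\partial\Sset$ tolerate the largest amplitude, to leading order, among all that satisfy Assumption \ref{as:h}. Such a function always exists. If $d$ is the signed $P$-distance to $\partial\Sset$, positive inside, then $d-d^2$ has negative-definite Hessian in a collar of $\partial\Sset$. For small $\epsilon>0$, take a regularized minimum of $d-d^2$ and $\epsilon(1+h)$ in the collar, and continue it inwards by $\epsilon(1+h)$.
\end{remark}

\subsection{Example}
The example of \cite{source} has $f(x)=Ax$ and $h(x)=9-x^\top Qx$, with
\[
A=\begin{pmatrix}-1&-4\\1&0\end{pmatrix},\qquad
Q=\begin{pmatrix}3&2\\2&2\end{pmatrix},\qquad
P=\begin{pmatrix}0.625&0.125\\0.125&2.625\end{pmatrix}.
\]
The simulations reported there converged to the origin for every gain that was tried. However, $Q$ is not a multiple of $P$, so items 1 and 2 of Theorem \ref{thm:every} apply at every gain. Since $PA+A^\top P=-I$, eliminating $x$ from the definition of $\beta_\pm$ gives
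\[
\beta_-=\frac{3(1+\sqrt2)}{\sqrt{\det P}}\min_{e\neq0}\frac{\|e\|\,\|e\|_P}{\|e\|_Q\|Qe\|_{P^{-1}}},\qquad
\beta_+=\frac{3(1+\sqrt2)}{\sqrt{\det P}}\min_{e\neq0}\frac{\|e\|\,\|e\|_P^2}{\|e\|_Q^3}.
\]
Numerically, $\beta_-\approx0.58$ and $\beta_+\approx0.59$. Although Corollary \ref{cor:equal} does not apply, the required gain is thus about $2.9\,W^2$ for large $W$.

\section{Conclusion and Future Work}
Under Assumptions \ref{as:h} and \ref{as:f}, a CBF-controlled system with large gain inherits the incremental stability of its PDS only for inputs up to order $\sqrt a$. Larger inputs can produce chaos, and unrestricted inputs give local universality whenever $h$ is not spherical.

Two questions remain open. When $\beta_-<\beta_+$, we have not determined the exact constant. Also, our horseshoes may be very small and are not claimed to attract, so it would be useful to know how much of the instability is visible under typical inputs. Underactuated dynamics and multiple constraints are further natural extensions.

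\section*{Appendix: Technical Lemmas and Proofs of Theorems \ref{thm:every} and \ref{thm:sharp}}
The change of variables $x\mapsto P^{1/2}x$ reduces everything to $P=I$. On $\Sset\setminus\{x_c\}$, put
\[
\nu=-\frac{\nabla h}{\|\nabla h\|},\quad \Pi=I-\nu\nu^\top,\quad H=-\frac{\nabla^2h}{\|\nabla h\|}\succ0,\quad \rho=\frac{ah}{\|\nabla h\|},\quad g=\nu^\top(f+w)-\rho.
\]
Then \eqref{eq:cbf} reads
\[
\dot x=F(x,w):=f+w-g_+\nu.
\]
For bounded $w$, the last term vanishes near $x_c$. We have $D\nu=\Pi H$, $\kappa=\|\Pi He\|$ and $\kappa_h=\|He\|$. Each level set of $h$ in $\Sset\setminus\{x_c\}$ is positively curved, and $\nu$ maps it diffeomorphically onto the unit sphere. Since $\nabla\rho=-a\nu-\rho H\nu$,
\begin{equation}\label{eq:Dg}
D_xg\,\delta=\Lambda(x,f+w-g\nu)\delta,\qquad\text{where}\quad \Lambda(x,v)\delta:=a\nu^\top\delta+v^\top H\delta+\nu^\top Df\,\delta.
\end{equation}

We will also use a smoothed system. For $0<\epsilon<1$, let $m_\epsilon$ be smooth and convex, with $m_\epsilon(s)=s_+$ for $|s|\geq\epsilon$, and let $F_\epsilon=f+w-m_\epsilon(g)\nu$. As $m_\epsilon(s)\geq s_+$, the set $\Sset$ is invariant for $F_\epsilon$. Its transition maps converge uniformly to those of $F$ as $\epsilon\to0$. With $\lambda=m_\epsilon(g)\geq0$ and $\chi=m_\epsilon'(g)\in[0,1]$, its variational equation is
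\begin{equation}\label{eq:smoothvar}
\dot\delta=Df\,\delta-\lambda\Pi H\delta-\chi\,\big(\Lambda(x,f+w-g\nu)\delta\big)\,\nu.
\end{equation}

For a map $\varphi$ and a base point $x_0$, we call $y\mapsto(\varphi(x_0+ry)-x_0)/r$ the \emph{$r$-rescaling} of $\varphi$.

\begin{lemma}\label{lem:var}
Let $z:[0,T]\to\Int(\Sset)\setminus\{x_c\}$ solve \eqref{eq:cbf} with input $w$, and let $b$ be another input. Let $x_r$ be the solution with input $w+rb$ and initial condition $z(0)+ry$. As $r\downarrow0$, $(x_r-z)/r$ converges, uniformly for bounded $y$, to the solution of
\begin{equation}\label{eq:var}
\dot\delta=Df\,\delta+b-g_+\Pi H\delta-\sigma_t\big(\Lambda(z,\dot z)\delta+\nu^\top b\big)\nu,\qquad\delta(0)=y.
\end{equation}
Here $\sigma_t$ is the function $0$, $(\cdot)_+$ or $\id$, according to whether $g(z(t),w(t))$ is negative, zero or positive.
\end{lemma}
\begin{proof}
When $g\geq0$, we have $f+w-g\nu=\dot z$. So, by \eqref{eq:Dg}, the right-hand side of \eqref{eq:var} is the one-sided derivative of $F$ in the direction $(\delta,b)$. Thus,
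\[
\big(F(z+r\delta,w+rb)-F(z,w)\big)/r-\dot\delta
\]
is bounded and tends to zero for almost every $t$, hence in $L^1$. Gronwall's inequality gives convergence for each $y$. Uniformity follows since the maps involved are Lipschitz in $y$, uniformly in $r$.
\end{proof}

\begin{lemma}\label{lem:horse}
Let $\mathcal Q=[-1,1]^n$, $K\geq8$ and $x_0+r\mathcal Q\subset\Int(\Sset)$. Suppose that the $r$-rescaling $\phi$ of a transition map satisfies, on $\mathcal Q$,
\[
\big|\phi_1(y)-K(|y_1|-\tfrac12)\big|\leq K/8,\qquad|\phi_i(y)|\leq1\quad(i\geq2).
\]
Then the periodic extension of its input is chaotic.
\end{lemma}
\begin{proof}
In the rescaled coordinates, let $N_{s}=\{y\in\mathcal Q\mid|y_1-s/2|\leq1/4\}$ for $s=\pm1$. Given signs $(s_j)_{j\in\mathbb Z/m\mathbb Z}$, map $(y^j)\in\prod_jN_{s_j}$ to $(\hat y^j)$, where
\[
\hat y^j_1=y^j_1+\frac{s_j}{K}\big(y_1^{j+1}-\phi_1(y^j)\big),\qquad\hat y^j_i=\phi_i(y^{j-1})\quad(i\geq2).
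\]
Since $|y^j_1|=s_jy^j_1$, we get $|\hat y_1^j-s_j/2|\leq1/K+1/8\leq1/4$. So this is a continuous self-map of a compact convex set, and it has a fixed point by Brouwer's theorem. At that point, $\phi(y^j)=y^{j+1}$ for all $j$.
\end{proof}

\subsection*{Fixed gain}
Fix $a>0$ and $x_0\in\Int(\Sset)\setminus\{x_c\}$, and let $\Sigma$ be the level set of $h$ through $x_0$. Let $\M$ be the uniform closure of the set of transition maps. It is closed under composition.

Let $\G$ be the set of continuous maps $\Psi:\real^n\to\real^n$ for which there are $\varphi_r\in\M$, $r>0$, whose $r$-rescalings at $x_0$ converge locally uniformly to $\Psi$ as $r\downarrow0$. The set $\G$ is closed under composition and, by a diagonal argument, under locally uniform limits.

For $\xi\in\Sigma$, let $L_\xi=H(\xi)\,\nu(\xi)^\perp$. We call the matrices $\nu(\xi)\ell^\top$, with $\xi\in\Sigma$ and $\ell\in L_\xi$, \emph{generators}.

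\begin{lemma}\label{lem:moves}
$\G$ contains all translations. For $\xi\in\Sigma$, $\nu=\nu(\xi)$ and $\ell\in L_\xi$, it contains $\exp(\nu\ell^\top)$ and the forward flow of $-(\ell^\top y)_+\nu$.

Moreover, there are maps $\varphi_{M,\xi,\ell}\in\M$ that fix $x_0$ and are smooth near $x_0$, whose derivatives at $x_0$ are continuous in $\ell$ and converge to $\exp(\nu\ell^\top)$ as $M\to\infty$, locally uniformly in $\ell$.
\end{lemma}
\begin{proof}
Let $z$ be a smooth path in $\Sigma$ of duration $1/M$, and let $w=\dot z-f(z)$. Along $z$ we have $g=-\rho<0$. So the transition map sends $z(0)$ to $z(1/M)$, is smooth near $z(0)$, and has derivative $I+O(1/M)$ there. We call it a \emph{transport}. Taking $z\equiv x_0$ and $b\equiv Md$ in Lemma \ref{lem:var}, and letting $M\to\infty$, gives the translation by $d$.

Next, write $\ell=H(\xi)\tau$ with $\tau\perp\nu$, and let $v=M\tau+\rho(\xi)\nu$. For $j\in\{0,1\}$, take the constant inputs
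\[
w_1=-f(\xi)+v+j\nu,\qquad w_2=-f(\xi)-v.
\]
Then $g(\xi,w_1)=j$ and $g(\xi,w_2)=-2\rho(\xi)<0$. The field $Y=F(\cdot,w_1)+F(\cdot,w_2)$ vanishes at $\xi$, and its forward flow lies in $\M$ by (F1). By \eqref{eq:Dg}, its one-sided derivative at $\xi$ is
\[
Y'(y)=-M\sigma(\ell^\top y)\nu+O(\|y\|),
\]
uniformly in $M$ and $\ell$. Here $\sigma=(\cdot)_+$ if $j=0$, and $\sigma=\id$ if $j=1$. As in Lemma \ref{lem:var}, the rescalings at $\xi$ of the time-$1/M$ map of $Y$ converge to the time-one map of $Y'/M$.

Compose this map with transports from $x_0$ to $\xi$ and back, which exist since $\Sigma$ is connected. Letting $M\to\infty$ shows that $\G$ contains the time-one map of $-\sigma(\ell^\top y)\nu$. Since $L_\xi$ is a subspace, the first assertion follows. For $j=1$, the field $Y$ is smooth near $\xi$, and the same composition, with $-\ell$ in place of $\ell$, is the required $\varphi_{M,\xi,\ell}$.
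\end{proof}

Let $G\subset\G$ be the matrix group generated by the exponentials of the generators. We call $\Sigma$ \emph{special} if $\nu(\xi)$ is an eigenvector of $H(\xi)$ for every $\xi\in\Sigma$.

\begin{lemma}\label{lem:lie}
If $\Sigma$ is special, then $G=SL_n(\real)$. Otherwise $G=GL_n^+(\real)$, and every $A\in GL_n^+(\real)$ is the derivative at $x_0$ of a map in $\M$ that fixes $x_0$ and is smooth near it.
\end{lemma}
\begin{proof}
In the special case, $L_\xi=\nu(\xi)^\perp$. The exponentials are then exactly the transvections, which generate $SL_n(\real)$.

Otherwise, let $\mathfrak g$ be the Lie algebra generated by the generators. We first show that
\begin{equation}\label{eq:trans}
\mathfrak g\,y=\real^n\quad\text{and}\quad\mathfrak g^\top y=\real^n\qquad\text{for all }y\neq0.
\end{equation}
Note that $L_\xi=k_\xi^\perp$, where $k_\xi=H(\xi)^{-1}\nu(\xi)$ and $k_\xi^\top\nu(\xi)>0$. In particular, a nonzero vector orthogonal to $\nu(\xi)$ is not parallel to $k_\xi$.

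The subspace $\mathfrak gy$ contains $\nu(\xi)$ whenever $y$ is not parallel to $k_\xi$. This holds for a nonempty open set of normals, which proves the first identity. The subspace $\mathfrak g^\top y$ contains $L_\xi$ whenever $\nu(\xi)^\top y\neq0$, hence for all $\xi$ by continuity. A nonzero vector orthogonal to it would be parallel to every $k_\xi$, which is impossible. This proves \eqref{eq:trans}.

As $\Sigma$ is not special, some generator $E=\nu\ell^\top$ has $\ell^\top\nu=1$, so that $E^2=E$. For $X\in\mathfrak g$,
\[
\nu(X^\top\ell)^\top=EX=\tfrac12\big([E,X]+[E,[E,X]]\big)+(\ell^\top X\nu)E\in\mathfrak g.
\]
By \eqref{eq:trans}, $\nu u^\top\in\mathfrak g$ for all $u$. Hence $X\nu u^\top=[X,\nu u^\top]+\nu u^\top X\in\mathfrak g$. Using \eqref{eq:trans} again, $\mathfrak g$ contains all rank-one matrices, so $\mathfrak g=\real^{n\times n}$.

The span of the $G$-conjugates of the generators is invariant under brackets with generators, so it contains $\mathfrak g$. Choose a basis $X_1,\dots,X_{n^2}$ of such conjugates. The map $t\mapsto\prod_i\exp(t_iX_i)$ takes values in $G$ and is a local diffeomorphism at $t=0$. Thus $G$ is an open subgroup of the connected group $GL_n^+(\real)$, and equals it.

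Finally, write $\Theta(t)=A\prod_i\exp(t_iX_i)$ as a finite product of factors $\exp(\nu(\xi)\ell^\top)$, with each $\xi$ fixed and each $\ell$ continuous in $t$. Replace each factor by $\varphi_{M,\xi,\ell}$. The derivative $\Theta_M(t)$ of the composition at $x_0$ is continuous in $t$, and converges to $\Theta(t)$ uniformly near $t=0$. For large $M$, the map $t\mapsto t-\Theta^{-1}(\Theta_M(t))$, with $\Theta^{-1}$ the local inverse, sends a small closed ball into itself. At a fixed point, $\Theta_M(t)=A$.
\end{proof}

\begin{lemma}\label{lem:relu}
$\G$ contains the shear $y\mapsto y-16(|y_1|-\frac12)\eb_2$. If $\Sigma$ is not special, then $\mathcal F\subset\G$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of globally Lipschitz vector fields whose forward flows lie in $\G$. By (F1), it is a convex cone. By Gronwall's inequality, it contains every globally Lipschitz field that is a locally uniform limit of its elements. It contains the constants, and is invariant under conjugation by translations and by $G$.

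If $\Sigma$ is special, Lemma \ref{lem:moves} shows that $\mathcal C$ contains $(\ell^\top y-c)_+v$ whenever $v\perp\ell$. If it is not, Lemma \ref{lem:moves} provides such fields with $\ell^\top v=1$ and with $\ell^\top v=-1$. For $n\geq2$, the action $(v,\ell)\mapsto(Av,A^{-\top}\ell)$ of $GL_n^+(\real)$ is transitive on pairs with a given nonzero value of $\ell^\top v$. Scaling and taking limits, we obtain $(\ell^\top y-c)_+v\in\mathcal C$ for all $v$, $\ell$ and $c$.

In both cases $-16(|y_1|-\frac12)\eb_2\in\mathcal C$, and its time-one map is the shear. In the second case, (F2) shows that $\mathcal C$ contains every globally Lipschitz field. Freezing time on short intervals then gives $\mathcal F\subset\G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
\emph{Item 1.} Follow the shear of Lemma \ref{lem:relu} by the linear map
\[
y\mapsto(-2^{n-1}y_2,\ y_1/2,\ y_3/2,\dots,\ y_n/2),
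\]
which has determinant one. The composition $\Psi$ lies in $\G$. With $K=2^{n+3}$, it satisfies on $\mathcal Q$
\[
\big|\Psi_1(y)-K(|y_1|-\tfrac12)\big|\leq K/16,\qquad|\Psi_i(y)|\leq\tfrac12\quad(i\geq2).
\]
For small $r$, some transition map has an $r$-rescaling within $1/2$ of $\Psi$ on $\mathcal Q$. Lemma \ref{lem:horse} applies to it.

\emph{Item 2.} Suppose that all level sets in $\Int(\Sset)\setminus\{x_c\}$ were special. Then $D\nu\,\nu=\Pi H\nu=0$, so the gradient curves of $h$ would be straight. They all converge to $x_c$, so $\nu=(x-x_c)/\|x-x_c\|$, and $h$ would be spherical. We can therefore choose $x_0$ such that $\Sigma$ is not special. Translate coordinates so that $x_0=0$.

We will shrink $\Sset$ to a very small scale, apply Lemma \ref{lem:relu} there, and magnify the result. By Lemma \ref{lem:lie}, there are $C,E\in\M$ that fix $0$ and are smooth near $0$, with $DC(0)=I/2$ and $DE(0)=2I$. Apply (F3) to $C$ and to the local inverse of $E$. We obtain a closed ball $D$ centered at $0$, and embeddings $U,V:D\to\Int(\Sset)$ that fix $0$ and are tangent to the identity there, such that
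\[
C(U(y))=U(y/2),\qquad E(V(y/2))=V(y)\qquad(y\in D).
\]
Set $B=V(\Int(D))$.

There is a transition map $J$ with $J(\Sset)\subset U(D)$. Indeed, concavity gives $\nu(x)^\top(x-x_c)\geq0$. So, under the input $-f(x_c)$, the distance to $x_c$ decays at rate $\alpha$. After a long time, apply $w=\dot z-f(z)$, where $z$ runs along the segment from $x_c$ to $0$, slowly enough that the constraint is strictly inactive along $z$. By continuity, a small neighborhood of $x_c$ is sent into $U(D)$.

Now let $\theta:\Sset\to B$ be an orientation-preserving embedding. The maps $U$ and $V^{-1}\circ\theta$ extend to elements of $\mathcal F$ by (F4). So does $J$, by extending its Lipschitz vector field outside $\Sset$. Hence, there is $\Psi\in\mathcal F\subset\G$ with
\[
\Psi\circ U^{-1}\circ J=V^{-1}\circ\theta\quad\text{on }\Sset.
\]
Take $\varphi_k\in\M$ whose $2^{-k}$-rescalings converge to $\Psi$. Uniformly on $\Sset$,
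\[
2^k\,C^k\circ J=2^k\,U(2^{-k}U^{-1}\circ J)\to U^{-1}\circ J.
\]
Since $V$ is tangent to the identity, it follows that
\[
y_k:=2^k\,V^{-1}\circ\varphi_k\circ C^k\circ J\to V^{-1}\circ\theta.
\]
For large $k$, the map $y_k$ takes values in $D$, and then
\[
E^k\circ\varphi_k\circ C^k\circ J=E^k(V(2^{-k}y_k))=V\circ y_k\to\theta.
\]
Thus $\theta\in\M$. Any other interior point is reached from $0$ by a slow path as above. The corresponding transition map is an orientation-preserving smooth diffeomorphism near $0$, and composing with it proves the claim at that point.

\emph{Item 3.} If $h$ is spherical, $H\nu$ is parallel to $\nu$. As $f+w-g\nu=\Pi(f+w)+\rho\nu$, equation \eqref{eq:smoothvar} gives
\[
\operatorname{div}F_\epsilon=\tr(\Pi Df)+(1-\chi)\nu^\top Df\,\nu-\lambda\tr(\Pi H)-\chi(a+\rho\,\nu^\top H\nu)<0.
\]
Near $x_c$, the divergence is $\tr Df<0$. So an embedding $\theta\in\M$ is a uniform limit of volume-decreasing maps $\varphi_k$. For closed balls $B'\subset\Int(B'')$ in $\Sset$, stability of the degree gives $\theta(B')\subset\varphi_k(B'')$ for large $k$. Hence $\mathrm{vol}\,\theta(B')\leq\mathrm{vol}\,B''$, which yields $|\det D\theta|\leq1$. On the other hand, $\Sset$ can be embedded into any nonempty open set with Jacobian determinant larger than one somewhere.
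\end{proof}

\subsection*{Large gain}
Put $\gamma=3-2\sqrt2$. It satisfies
\[
\gamma=(\sqrt2-1)^2=(1+\sqrt2)^{-2},\qquad(1-\gamma)^2=4\gamma.
\]

\begin{proof}[Proof of Theorem \ref{thm:sharp}, item 1]
We show that $\|\delta(t)\|\leq2e^{-ct}\|\delta(0)\|$ for nonzero solutions of \eqref{eq:smoothvar}. Integrating over a segment of initial conditions and letting $\epsilon\to0$ then proves the claim. All constants below are independent of $a$, $\epsilon$ and $w$, and $a$ is large.

\emph{Step 1: the Lyapunov function.} Fix $c'$ with $c<c'<\alpha(1-\beta^2/\beta_-^2)$. For unit vectors $e$, let $K(x,e)=\|H\Pi e\|$. On $Z$, we have $K=\kappa_h$ and $\gamma\beta_-^2K^2\leq\alpha_f$. Therefore
\[
e^\top Df\,e+\gamma\beta^2K^2<-c'
\]
on a neighborhood of $Z$ that stays away from $x=x_c$. Take a smooth cutoff $0\leq\zeta\leq1$, supported in this neighborhood and equal to one near $Z$, and put $k=\zeta K$. Then $k$ is Lipschitz, and for all $x\in\Sset$ and unit $e$,
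\begin{equation}\label{eq:k}
e^\top Df\,e+\gamma\beta^2kK\leq-c'.
\end{equation}
With $e=\delta/\|\delta\|$, $p=\nu^\top e$ and $\eta=a^{-1/3}$, define
\[
\mathcal V=\log\|\delta\|+\frac{\gamma\beta}{\sqrt a}\,k(x,e)\min(|p|,\eta).
\]
The second term lies in $[0,\log2]$. So it suffices to prove $\dot{\mathcal V}\leq-c$ almost everywhere.

\emph{Step 2: basic estimates.} Since $F$ is the projection of $f+w$ onto a half-space containing $0$, we have $\|\dot x\|\leq\beta\sqrt a+C$. If $\chi>0$, then $g>-\epsilon$. In that case $\rho=O(\sqrt a)$, so $h(x)=O(a^{-1/2})$, and also $f+w-g\nu=\dot x+O(1)$. Convexity of $m_\epsilon$ gives $\lambda\leq\chi(g+\epsilon)\leq C\chi\sqrt a$.

In a fixed neighborhood of $x_c$, we have $\chi=\lambda=k=0$ and $\dot{\mathcal V}\leq-\alpha$. Outside it, $H$ is bounded and uniformly positive definite, so
\[
-e^\top\Pi He=-e^\top He+p\,\nu^\top He\leq Cp^2.
\]
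Let $s=\dot\nu^\top e=\dot x^\top H\Pi e$. Then $|s|\leq(\beta\sqrt a+C)K$. Where $\chi>0$, the functional in \eqref{eq:smoothvar} satisfies $\Lambda e=ap+s+O(1+\sqrt a|p|)$. Thus \eqref{eq:smoothvar} yields
\begin{align}
\tfrac{d}{dt}\log\|\delta\|&\leq e^\top Df\,e-\chi p(ap+s)+C\chi\big(|p|+\sqrt a\,p^2\big),\label{eq:e1}\\
\dot p&=(1-\chi)s-\chi ap+O\big(1+\sqrt a|p|+a|p|^3\big),\label{eq:e2}\\
|\dot k|&\leq C(\|\dot x\|+\|\dot e\|)\leq C\big(\sqrt a+\chi a|p|\big).\label{eq:e3}
\end{align}
For \eqref{eq:e2}, we used $\dot p=s+\nu^\top\dot\delta/\|\delta\|-p\frac{d}{dt}\log\|\delta\|$ and $|\frac{d}{dt}\log\|\delta\||\leq C(\sqrt a+ap^2)$.

\emph{Step 3: decrease of $\mathcal V$.} At almost every time with $|p|\geq\eta$, the derivative of $\min(|p|,\eta)$ vanishes. By \eqref{eq:e1}, \eqref{eq:e3} and $a|p|\geq a^{2/3}$,
\[
\dot{\mathcal V}\leq-\alpha-\chi|p|\big(a|p|-C\sqrt a\big)+C\eta\leq-c.
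\]
At almost every time with $|p|<\eta$, estimates \eqref{eq:e1}--\eqref{eq:e3} give, with $q=\sqrt a|p|$,
\[
\dot{\mathcal V}\leq e^\top Df\,e+(1-\chi)\gamma\beta^2kK+\chi\big(-q^2+\beta Kq-\gamma\beta kq\big)+O(a^{-1/6}).
\]
If $\chi>0$, then $(x,e)$ is within $o(1)$ of $Z$, so $k=K$. The last bracket is then at most
\[
\tfrac14(1-\gamma)^2\beta^2K^2=\gamma\beta^2kK.
\]
By \eqref{eq:k}, $\dot{\mathcal V}\leq-c'+O(a^{-1/6})\leq-c$.
\end{proof}

For item 2, fix $\beta_0$ with $\beta_+<\beta_0<\beta$, and let $(\xi,e)\in Z$ attain the minimum that defines $\beta_+$. With $\kappa=\kappa(\xi,e)$,
\begin{equation}\label{eq:unstable}
e^\top Df(\xi)e+\gamma\beta_0^2\kappa^2>0.
\end{equation}

A \emph{program} at gain $a$ consists of a piecewise smooth loop $z:[0,T]\to\partial\Sset$, based at $\xi$, with $\|\dot z\|\leq\beta_0\sqrt a$, and a piecewise constant choice $\sigma_t\in\{0,(\cdot)_+,\id\}$. Its \emph{map} is $\delta(0)\mapsto\delta(T)$ for the equation
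\begin{equation}\label{eq:prog}
\dot\delta=Df(z)\delta-\sigma_t\big(\Lambda(z,\dot z)\delta\big)\nu(z).
\end{equation}
Let $\Hs$ be the set of locally uniform limits, as $a\to\infty$, of maps of programs, with one program for each large $a$. Like $\G$, it is closed under composition and locally uniform limits.

\begin{lemma}\label{lem:proj}
For every unit vector $\nu_0$, $\Hs$ contains the projections onto $\{\nu_0^\top y=0\}$ and onto $\{\nu_0^\top y\leq0\}$. It also contains $vu^\top$ for all unit vectors $u,v$.
\end{lemma}
\begin{proof}
Travel with $\sigma=0$ to the boundary point with normal $\nu_0$. Wait there for time $a^{-1/2}$ with $\sigma=\id$ or $\sigma=(\cdot)_+$, and return with $\sigma=0$. The two journeys take time $O(a^{-1/2})$, so their maps tend to the identity. During the wait,
\[
\dot\delta=-a\sigma(\nu_0^\top\delta)\nu_0+O(\|\delta\|).
\]
The first term generates a nonexpansive flow, so the second changes the result by $O(a^{-1/2})\|\delta(0)\|$. The time-$a^{-1/2}$ map of the first term tends to the required projection.

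Products of $n-1$ commuting hyperplane projections give the projection onto any line. Now project successively onto lines that turn from $u$ to $v$, through a total angle $\vartheta$, in $N$ equal steps. The product is $\cos^N(\vartheta/N)\,vu^\top$, which tends to $vu^\top$.
\end{proof}

\begin{lemma}\label{lem:expand}
$\Hs$ contains a linear map $A$ with $e^\top Ae>1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a switching pattern.} Let $\omega=1/\sqrt2$, and let $m$ be a large integer. Divide $[0,2m]$ into intervals of length $1/m$. On each of them, set $\chi=0$ on the first fraction $1-\omega$, and $\chi=1$ on the rest. Let $u(0)=0$, $u'=1-2\chi$ on $[0,m]$, and $u'=2\chi-1$ on $[m,2m]$. Then $u(2m)=0$, and we extend $\chi$ and $u$ periodically.

Let $q_*$ be the periodic solution of
\[
q_*'=-\chi q_*+(1-\chi)u'.
\]
It is bounded uniformly in $m$. On $[0,m]$, comparison with the averaged equation $q'=-\omega q+1-\omega$ gives
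\[
q_*(s)=\sqrt2-1+O(1/m+e^{-\omega s}).
\]
The mean of $-u'$ on $[0,m]$ is $2\omega-1=\sqrt2-1$. On $[m,2m]$, both $q_*$ and $u'$ change sign. Hence the mean of $-u'q_*$ over a period is $\gamma_m=\gamma+O(1/m)$. Fix $m$ such that \eqref{eq:unstable} holds with $\gamma_m$ in place of $\gamma$.

\emph{Step 2: the program.} Evaluating at $\xi$, let $\tau=\Pi He/\kappa$ and $\ell=\Pi H\tau$, and let $A_0$ be the restriction of $\Pi Df$ to $\nu^\perp$. Then $\|\tau\|=1$ and $\ell^\top e=\kappa$. So $A_1=A_0+\gamma_m\beta_0^2\ell\ell^\top$ satisfies $e^\top A_1e>0$. Fix $t_0>0$ with $e^\top\exp(t_0A_1)e>1$.

Let $\Gamma$ be a smooth unit-speed curve in $\partial\Sset$ with $\Gamma(0)=\xi$ and $\Gamma'(0)=\tau$. With $\varepsilon=a^{-1/2}$, take
\[
z(t)=\Gamma\big(\beta_0\varepsilon\,u(at)\big),\qquad\sigma_t=\chi(at)\,\id,
\]
for the largest whole number of periods that fit in $[0,t_0]$. This is a program.

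\emph{Step 3: its limit.} Let $R:\nu(\xi)^\perp\to\nu(z)^\perp$ be parallel transport along $\Gamma$. Thus $\dot R=-\nu\dot\nu^\top R$, where $\dot\nu=\Pi H\dot z$. Write $\delta=Ry+\varepsilon q\nu$. The tangential and normal parts of \eqref{eq:prog} are
\begin{align*}
\dot y&=R^\top Df\,\delta-\varepsilon q\,R^\top H\dot z,\\
\varepsilon\dot q&=(1-\chi)\big(\dot z^\top HRy+\nu^\top Df\,\delta\big)-\chi\varepsilon q\big(a+\dot z^\top H\nu\big).
\end{align*}
In the fast time $s=at$, they become
\begin{align*}
y'&=\varepsilon^2\big[A_0y-\beta_0u'q\,\ell+O(\varepsilon)(\|y\|+|q|)\big],\\
q'&=-\chi q+(1-\chi)\beta_0u'\,\ell^\top y+O(\varepsilon)(\|y\|+|q|).
\end{align*}
The difference $d=q-\beta_0q_*\ell^\top y$ therefore satisfies $d'=-\chi d+O(\varepsilon)(\|y\|+|d|)$. Since $\chi$ has positive mean, there are $C,c_0>0$ such that, for small $\varepsilon$,
\[
|d(s)|\leq Ce^{-c_0s}|d(0)|+C\varepsilon\max_{[0,s]}\|y\|.
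\]
If $\|\delta(0)\|\leq1$, then $|d(0)|\leq C/\varepsilon$. Gronwall's inequality now shows that $y$ is bounded for $s\leq t_0/\varepsilon^2$, uniformly in $\varepsilon$, and that $\varepsilon^2\int|d|\,ds=O(\varepsilon)$ over this interval. In the original time,
\[
\dot y=\big(A_0-\beta_0^2(u'q_*)(at)\,\ell\ell^\top\big)y,
\]
up to an error of $L^1$-norm $O(\varepsilon)$. By periodic averaging, $y(t)\to\exp(tA_1)y(0)$ uniformly. At the final time, $R=\id$ and $\varepsilon q\to0$. So the maps of the programs converge to $A=\exp(t_0A_1)\Pi(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, item 2]
\emph{Step 1: a fold in $\Hs$.} Project successively onto the line $\real\eb_1$, the half-space $\{y_1+y_2\leq0\}$, and the line spanned by $v=-(\eb_1+3\eb_2)/\sqrt{10}$. The second projection sends $\eb_1$ to $(\eb_1-\eb_2)/2$ and fixes $-\eb_1$. Both vectors have inner product $1/\sqrt{10}$ with $v$. So the composition is $y\mapsto|y_1|v/\sqrt{10}$.

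Next apply $ev^\top$, then a high power of $ee^\top A$, with $A$ from Lemma \ref{lem:expand}, and finally $\eb_1e^\top$. By Lemma \ref{lem:proj}, the resulting map $y\mapsto K|y_1|\eb_1$ lies in $\Hs$, and we can arrange $K\geq8$.

Hence, for every large $a$, some program $(z,\sigma)$ has a map at distance less than $1/4$ from $K|y_1|\eb_1$ on $\mathcal Q$. Fix such an $a$, large enough that also
\[
\beta_0\sqrt a+\max_\Sset\|f\|+1\leq\beta\sqrt a.
\]
By appending a short pause, we may assume that $\sigma_t=0$ on a final time interval.

\emph{Step 2: realization by an input.} We move the loop slightly into the interior. Let $\varrho(0)=1$, with $\dot\varrho=-a\varrho$ where $\sigma_t\neq0$ and $\dot\varrho=c_1\varrho$ where $\sigma_t=0$. Choose $c_1\geq0$ so that $\varrho(T)=1$. For small $\epsilon>0$, let $z_\epsilon(t)$ be the image of $z(t)$ under the flow of $\nabla h/\|\nabla h\|^2$ for time $\epsilon\varrho(t)$. Then $z_\epsilon$ is a loop in $\Int(\Sset)$ with $h(z_\epsilon)=\epsilon\varrho$, and $(z_\epsilon,\dot z_\epsilon)\to(z,\dot z)$ uniformly as $\epsilon\to0$. Define
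\[
w_\epsilon=\dot z_\epsilon-f(z_\epsilon)+\begin{cases}\epsilon\,\nu(z_\epsilon),&\sigma_t=\id,\\0,&\text{otherwise.}\end{cases}
\]
Since $\nu^\top\dot z_\epsilon-\rho=-\epsilon(\dot\varrho+a\varrho)/\|\nabla h\|$, the value $g(z_\epsilon,w_\epsilon)$ is negative, zero or $\epsilon$, according to whether $\sigma_t$ is $0$, $(\cdot)_+$ or $\id$. Thus $z_\epsilon$ solves \eqref{eq:cbf} with input $w_\epsilon$. Along it, equation \eqref{eq:var} with $b=0$ has the prescribed $\sigma_t$, and its coefficients converge uniformly to those of \eqref{eq:prog}. Fix $\epsilon$ so small that its time-$T$ map is within $1/4$ of $K|y_1|\eb_1$ on $\mathcal Q$, and $\|w_\epsilon\|\leq\beta\sqrt a-1/2$.

On the final interval, \eqref{eq:var} reads $\dot\delta=Df\,\delta+b$. So there is an input $b$, supported there, that adds exactly $-(K/2)\eb_1$ to $\delta(T)$, for every $\delta(0)$. For small $r$, the input $w_\epsilon+rb$ has amplitude at most $\beta\sqrt a$. By Lemma \ref{lem:var}, the $r$-rescaling of its transition map at $z_\epsilon(0)$ is within $1/2$ of $K(|y_1|-\frac12)\eb_1$ on $\mathcal Q$. Lemma \ref{lem:horse} shows that its periodic extension is chaotic.
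\end{proof}

\end{document}
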